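# BREGMAN PROJECTIONS WITHOUT DYKSTRA'S CORRECTIONS: A CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

Bauschke and Lewis showed that Dykstra's algorithm with Bregman projections needs no corrections when all constraints are affine. This paper determines every closed convex set whose correction can be omitted whichever affine subspace it is paired with. The dimension is at least three and the affine subspace is visited first. The function is Legendre, co-finite and very strictly convex, and the interior of its domain contains a feasible point. Within that interior, the sets in question are exactly the affine sets, the sets of dimension at most one, and the solids bounded by Bregman spheres and hyperplanes onto which the projection moves along straight lines. For the Euclidean distance these solids are balls, halfspaces and slabs. For the Boltzmann/Shannon entropy they are given by at most one upper and one lower bound on nested partial sums. None of them remains when two arbitrary hyperplanes are visited separately. For general sets, the uncorrected Euclidean limit can be almost twice as far from the starting point as the solution is, and for the entropy the corresponding ratio is unbounded.

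*Keywords:* Alternating projections; Best approximation; Bregman ball; Bregman projection; Dykstra's algorithm; Legendre function

*Mathematics Subject Classifications 2020:* Primary: 90C25; Secondary: 41A29, 52A20, 65K05

## 1. INTRODUCTION

Two objects remain fixed in what follows:

> $E$ is the Euclidean space $\mathbb R^J$,

and (see Definition 2.1)

> $f$ is a Legendre, co-finite and very strictly convex function on $E$, with $U:=\operatorname{int}(\operatorname{dom}f)$.

The associated *Bregman distance* is
$$D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
If a closed convex set $S$ meets $U$ and $y\in U$, then $D(\cdot,y)$ has a unique minimizer $P_Sy$ over $S$, the *Bregman projection* of $y$.

Let $A$ be a closed convex set. An affine subspace $B$ is *admissible* if $A\cap B\cap U\ne\emptyset$. Given such a $B$ and $x_0\in U$, there are two natural ways to look for $P_{A\cap B}x_0$. Both start from $b_0:=P_Bx_0$, which has the same projection onto $A\cap B$ as $x_0$.

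1. *Dykstra's algorithm with Bregman projections* sets $q_0:=0$ and
$$a_k:=P_A\nabla f^*(\nabla f(b_{k-1})+q_{k-1}),\quad q_k:=\nabla f(b_{k-1})+q_{k-1}-\nabla f(a_k),\quad b_k:=P_Ba_k .$$
Extending the theorem of Boyle and Dykstra [5], Bauschke and Lewis proved that $b_k\to P_{A\cap B}x_0$ [4, Theorem 3.2 and Remark 4.5].

2. The *method of alternating Bregman projections* [6] omits the corrections $q_k$:
$$a_k:=P_Ab_{k-1},\qquad b_k:=P_Ba_k. \tag{1}$$
It converges to a point of $A\cap B$, which may be the wrong one. We call the pair $(A,B)$ *exact* if the limit is $P_{A\cap B}x_0$ for every $x_0\in U$.

By [4, Theorem 4.3], uncorrected cyclic projections onto finitely many affine subspaces with a common point in $U$ converge to the projection of the starting point onto the intersection. Predecessors of this theorem are due to Halperin [8] for orthogonal projections and to Csiszár [7] for the entropy. It is well known that the theorem fails for general convex sets. That leaves open which sets can be admitted.

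*The aim here is to find all sets $A$ for which $(A,B)$ is exact for every admissible $B$, and to measure the error for the remaining sets.*

For $J\ge3$ the answer is Theorem 3.3, which assumes no regularity of $A$. Apart from affine sets and subsets of lines, there is just one exceptional family, made of Bregman balls and their flat relatives. For the Euclidean distance, this characterizes balls among all convex bodies by the behaviour of alternating projections.

Section 2 collects the required facts on projections and convex boundaries. Section 3 proves the characterization and relates it to earlier work. Section 4 makes it explicit for four standard functions and shows that the exceptional family disappears for three constraints. It ends with the worst-case error of (1).

Convex-analytic notation is that of [12]. We write $N_S(x)$ for the normal cone, $\operatorname{aff}S$ for the affine hull, $\mathbb R_+$ for $[0,+\infty[$, and $H_x$ for $\nabla^2f(x)$.

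## 2. TOOLS

### 2.1. Bregman Projections

**DEFINITION 2.1** ([4, Section 2]) A closed proper convex function $f$ is *Legendre* if it is essentially smooth and strictly convex on $U$. It is *co-finite* if $\operatorname{dom}f^*=E$. It is *very strictly convex* if it is $C^2$ on $U$ with positive definite Hessian.

Under these assumptions $\nabla f:U\to E$ is a strictly monotone $C^1$ diffeomorphism with inverse $\nabla f^*$ (by [12, Theorem 26.5] and the inverse function theorem). We may therefore define
$$a\oplus n:=\nabla f^*(\nabla f(a)+n)\qquad(a\in U,\ n\in E).$$

**Fact 2.2** Let $S$ be a closed convex set meeting $U$, and let $y\in U$.

(i) $p=P_Sy$ if and only if $p\in S\cap U$ and $\nabla f(y)-\nabla f(p)\in N_S(p)$. Thus $P_S^{-1}(p)=p\oplus N_S(p)$.

(ii) If $p=P_Sy$ and $s\in S\cap U$, then $D(s,y)\ge D(s,p)+D(p,y)$. Equality holds when $\langle\nabla f(y)-\nabla f(p),s-p\rangle=0$.

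(iii) For $s\in U$, the sublevel sets of $D(s,\cdot)$ are compact subsets of $U$.

(iv) On each compact convex subset of $U$, the ratios $D(x,x')/\|x-x'\|^2$ and $\|\nabla f(x)-\nabla f(x')\|/\|x-x'\|$ lie between positive constants.

For (i) and (ii), see [1, Proposition 3.16] and [4, Facts 2.3 and 2.4]. Item (iii) holds because $D(s,\nabla f^*(\cdot))=f(s)+f^*-\langle s,\cdot\rangle$ has bounded sublevel sets [12, Corollary 14.2.2]. Item (iv) follows from Taylor's theorem.

**PROPOSITION 2.3** *Let $A$ be closed and convex, let $B$ be admissible, and put $C:=A\cap B$.*

*(i) $P_A$ is continuous on $U$.*

*(ii) $P_CP_B=P_C$.*

*(iii) The sequences in (1) converge to a common limit in $C\cap U$.*

*(iv) If $(A,B)$ is exact, then*
$$P_CP_Ab=P_Cb\qquad\text{for every }b\in B\cap U. \tag{2}$$

*Proof* (i) Let $y_k\to y\in U$. By Fact 2.2(ii) and (iii), the points $P_Ay_k$ stay in a compact subset of $U$. By Fact 2.2(i), each cluster point equals $P_Ay$.

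(ii) The vector $\nabla f(y)-\nabla f(P_By)$ is orthogonal to $B$, and the normal cones of $C$ are invariant under the addition of such vectors.

(iii) For $c\in C\cap U$, the function $D(c,\cdot)$ is nonincreasing along $b_0,a_1,b_1,\dots$, and the Bregman distances between consecutive terms are summable. Hence the sequence stays in a compact subset of $U$ and its steps tend to $0$. It thus has a cluster point $z\in C\cap U$. Now $D(z,\cdot)$ decreases to $0$ along the sequence, which therefore converges to $z$.

(iv) The runs started at $b$ and at $P_BP_Ab$ have the same limit. So $P_Cb=P_CP_BP_Ab$, and (ii) applies. ∎

### 2.2. Boundary Points and Lines

Let $A$ be closed and convex with nonempty interior. A boundary point $c$ is *smooth* if $N_A(c)$ is a ray; its unit normal is then denoted by $m(c)$. Locally, $\operatorname{bd}A$ is the graph of a convex function. Hence, by [12, Theorems 25.1 and 25.5], the smooth points are dense in $\operatorname{bd}A$, and a relatively open set of smooth points is a $C^1$ hypersurface.

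**PROPOSITION 2.4** *Let $a\in\operatorname{bd}A$ and let $w$ be a unit vector orthogonal to $N_A(a)$. Then there are smooth points $c_k\ne a$ with $c_k\to a$ and $(c_k-a)/\|c_k-a\|\to w$.*

*Proof* The vector $w$ lies in the tangent cone at $a$, so the distance from $a+sw$ to $A$ is $o(s)$ as $s\downarrow0$. The point $a+sw$ lies on a supporting hyperplane, so its nearest point in $A$ is a boundary point. Approximate that point within $s^2$ by a smooth one. ∎

The next fact is classical.

**Fact 2.5** If any two members of a family of lines in $E$ are coplanar, then the lines all lie in one plane, or all pass through one point, or are all parallel.

Indeed, in the projective completion of $E$ any two of the lines meet. If they have no common point, then three of them form a triangle. Every further line meets the three side lines in at least two distinct points, and so lies in the plane of the triangle.

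### 2.3. Round Sets

**DEFINITION 2.6** Let $A$ be a closed convex set with nonempty interior that meets $U$, and put $\Gamma:=U\cap\operatorname{bd}A$. We call $A$ *round* if, for every connected component $\Sigma$ of $\Gamma$, there are $\alpha\in\{0,1\}$ and $u\in E$ such that $n(x):=\alpha\nabla f(x)-u$ satisfies
$$n(a)\ne0\quad\text{and}\quad N_A(a)=\mathbb R_+n(a)\qquad(a\in\Sigma).$$
A round set has *straight normals* if, for every $a\in\Gamma$, the curve $P_A^{-1}(a)=\{a\oplus tn(a):t\ge0\}$ lies on a line.

*Remark 2.7* Let $A$ be round.

(i) The function $\varphi:=\alpha f-\langle u,\cdot\rangle$ is constant on the $C^1$ hypersurface $\Sigma$, since its gradient is normal to $\Sigma$. Moreover, $\Sigma$ is open and closed in the corresponding level set of $\varphi|_U$. If $\alpha=0$, then $\Sigma$ is therefore the trace of a hyperplane on $U$. If $\alpha=1$, it is a component of a *Bregman sphere* $\{x\in U:D(x,\nabla f^*(u))=r\}$.

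(ii) The curve $t\mapsto a\oplus tn$ has velocity $H_a^{-1}n$ at $t=0$. So the normals are straight if and only if
$$H_a\big((a\oplus tn(a))-a\big)\in\mathbb R\,n(a)\qquad(a\in\Gamma,\ t\ge0). \tag{3}$$

(iii) By Fact 2.2(i) and continuity, $P_A$ maps every connected subset of $U\setminus\operatorname{int}A$ into a single component of $\Gamma$.

(iv) Suppose all components are traces of hyperplanes. Then $A\cap U$ is cut out of $U$ by the corresponding supporting halfspaces, because $\langle n,(a\oplus n)-a\rangle>0$ for $n\ne0$. By (iii), the opposite closed halfspaces are pairwise disjoint within $U$.

## 3. MAIN RESULT

For a set $A$ with nonempty interior, the following inequality prevents (1) from stepping into $\operatorname{int}A$:
$$\langle\nabla f(y)-\nabla f(P_Ab),\,y-b\rangle>0\qquad(b\in U\setminus A,\ y\in U\cap\operatorname{int}A). \tag{4}$$

**PROPOSITION 3.1** *If $A$ is round and has straight normals, then $(A,B)$ is exact for every admissible $B$.*

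*Proof* We first establish (4). Fix $b\in U\setminus A$ and put $a:=P_Ab$. Let $\Sigma$ be the component of $\Gamma$ containing $a$, with data $\alpha,u,n(\cdot)$. Then $b=a\oplus tn(a)$ for some $t>0$. Consider
$$F(x):=f^*\big(\nabla f(x)+tn(x)\big)-(1+\alpha t)f^*(\nabla f(x)).$$
Its gradient is $(1+\alpha t)H_x\big((x\oplus tn(x))-x\big)$, which is normal to $\Sigma$ at points of $\Sigma$ by (3). Hence $F$ is constant on $\Sigma$.

Let $y'\in\Sigma$, and write $p:=\nabla f(a)$ and $p':=\nabla f(y')$. We have
$$(p'+tn(y'))-(p+tn(a))=(1+\alpha t)(p'-p).$$
The equality $F(y')=F(a)$ and two gradient inequalities for $f^*$ now give
$$\langle y',p'-p\rangle\ \ge\ f^*(p')-f^*(p)=\frac{f^*(p'+tn(y'))-f^*(p+tn(a))}{1+\alpha t}\ \ge\ \langle b,p'-p\rangle. \tag{5}$$

Given $y\in U\cap\operatorname{int}A$, let $y'$ be the point where $[b,y]$ meets $\operatorname{bd}A$. Remark 2.7(iii), applied to $[b,y']$, shows that $y'\in\Sigma$. By (5), the derivative of $D(\cdot,a)$ in the direction $y-b$ is nonnegative at $y'$. By strict convexity it is positive at $y$. This is (4).

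Now consider (1), with limit $z$. If $b_0\in A$, then $z=b_0=P_{A\cap B}x_0$. So assume $b_0\notin A$, and let $\Sigma$ be the component containing $a_1$.

If $b_{k-1}\in A$, the iteration is stationary from then on. If $b_{k-1}\notin A$, then, since $b_k$ minimizes $D(\cdot,a_k)$ over $B$,
$$\langle\nabla f(y)-\nabla f(a_k),y-b_{k-1}\rangle\le0\qquad(y\in[b_{k-1},b_k]).$$
By (4), this segment misses $\operatorname{int}A$, so $a_k$ and $a_{k+1}$ lie in the same component. Thus all $a_k$ lie in $\Sigma$, and so does $z$.

Let $\pi$ be the orthogonal projection onto the linear subspace $L$ parallel to $B$. We claim that each iterate $x$ among $b_0,a_1,b_1,\dots$ satisfies
$$\pi\big(\nabla f(x_0)-\nabla f(x)\big)=\tau\,\pi n(x)\quad\text{for some }\tau\ge0. \tag{6}$$
For $b_0$, take $\tau=0$. A projection onto $B$ changes neither $\pi\nabla f(x)$ nor $\pi n(x)$. For a projection onto $A$, we have $\nabla f(b_{k-1})-\nabla f(a_k)=tn(a_k)$ with $t\ge0$, and hence $n(b_{k-1})=(1+\alpha t)n(a_k)$. So (6) persists with $\tau(1+\alpha t)+t$ in place of $\tau$.

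If $\pi n(z)\ne0$, then the coefficients $\tau$ converge and (6) holds at $z$. If $\pi n(z)=0$ and $\alpha=0$, then both sides of (6) vanish at all iterates, and again (6) holds at $z$. In both cases
$$\nabla f(x_0)-\nabla f(z)\in\mathbb R_+n(z)+L^\perp\subseteq N_{A\cap B}(z),$$
so $z=P_{A\cap B}x_0$.

Finally, let $\pi n(z)=0$ and $\alpha=1$. Then $B$ lies in the supporting hyperplane at $z$, so the convex set $A\cap B\cap U$ lies in $\Sigma$. The strictly convex function $\varphi$ is constant on it. Hence $A\cap B\cap U=\{z\}$, and the conclusion follows. ∎

In the other direction, suitable hyperplanes yield two necessary conditions.

**PROPOSITION 3.2** *Let $A$ be a closed convex set with nonempty interior that meets $U$. Suppose $(A,B)$ is exact for every admissible hyperplane $B$.*

*(i) Inequality (4) holds.*

*(ii) Let $a\in\Gamma$ and $n\in N_A(a)$, and let $c\in\Gamma$ be a smooth point with $\langle m(c),(a\oplus n)-c\rangle>0$. Then $\nabla f(a)-\nabla f(c)$, $m(c)$ and $n$ are linearly dependent.*

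*Proof* (i) Fix $y\in U\cap\operatorname{int}A$, $a\in\Gamma$ and $n\in N_A(a)$. The continuous function
$$t\mapsto\langle\nabla f(y)-\nabla f(a),\,y-(a\oplus tn)\rangle$$
is positive at $0$, so it suffices to exclude a zero $t>0$. At such a zero, $b:=a\oplus tn$ lies in the hyperplane $B:=y+(\nabla f(y)-\nabla f(a))^\perp$. We have $P_{A\cap B}a=y$, and (2) gives $P_{A\cap B}b=y$. Since $y\in\operatorname{int}A$, the vector $\nabla f(b)-\nabla f(y)$ is orthogonal to $B$, and in particular to $b-y$. Hence $b=y$, which contradicts $P_Ab=a$.

(ii) Put $b:=a\oplus n$, $m:=m(c)$ and $d:=\nabla f(a)-\nabla f(c)$, so that $\nabla f(b)-\nabla f(c)=d+n$. Define
$$\lambda:=\frac{\langle d+n,b-c\rangle}{\langle m,b-c\rangle}>0,\qquad \nu:=d+n-\lambda m .$$
If $\nu=0$, we are done. Otherwise $B:=c+\nu^\perp$ is a hyperplane through $b$ and $c$. It differs from the unique supporting hyperplane at $c$, so it meets $\operatorname{int}A$. By [12, Corollary 23.8.1],
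$$N_{A\cap B}(c)=\mathbb R_+m+\mathbb R\nu .$$
This cone contains $d+n$, so $P_{A\cap B}b=c$. By (2), $P_{A\cap B}a=c$, and the cone contains $d$ as well. Thus $d$, $m$ and $n$ lie in $\operatorname{span}\{m,\nu\}$. ∎

The characterization can now be stated.

**THEOREM 3.3** *Let $J\ge3$, let $f$ be Legendre, co-finite and very strictly convex, and let $A$ be a closed convex set that meets $U$. The following are equivalent.*

*(i) $(A,B)$ is exact for every admissible affine subspace $B$.*

*(ii) $(A,B)$ is exact for every admissible hyperplane $B$.*

*(iii) At least one of these conditions holds:*

- *(a) $\dim A\le1$;*
- *(b) $A\cap U=(\operatorname{aff}A)\cap U$;*
- *(c) $A$ has nonempty interior, is round, and has straight normals.*

*Proof* Assume (iii). In case (a), either $A\cap B$ is a singleton or $A\subseteq B$, and exactness follows from Proposition 2.3(iii) or (ii), respectively. In case (b), $P_A=P_{\operatorname{aff}A}$ and [4, Theorem 4.3] applies. Case (c) is Proposition 3.1. So (iii) implies (i), which trivially implies (ii).

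Now assume (ii), and suppose that (a) and (b) fail. We derive (c) in four steps.

*Step 1: $A$ has nonempty interior.* Let $V$ be the linear subspace parallel to $\operatorname{aff}A$, and suppose $V\ne E$. Since (b) fails, $U$ contains a relative boundary point $a$ of $A$. Pick a nonzero $n_0\in N_A(a)\cap V$. By strict monotonicity, at most one of the points $a\oplus n$ with $n\in n_0+V^\perp$ lies in $\operatorname{aff}A$. Fix $n\in n_0+V^\perp$ with $b:=a\oplus n\notin\operatorname{aff}A$. Note that $P_Ab=a$.

Let $c\in U\cap\operatorname{ri}A$. Since $b-c\notin V$, there is $\mu\in V^\perp$ for which
$$\nu:=\nabla f(b)-\nabla f(c)-\mu$$
is orthogonal to $b-c$. Here $\nu\ne0$, because $P_Ab\ne c$. The hyperplane $B:=c+\nu^\perp$ contains $b$, and $N_{A\cap B}(c)=V^\perp+\mathbb R\nu$. Hence $P_{A\cap B}b=c$, and (2) gives $P_{A\cap B}a=c$. Subtracting the two normality relations yields $n\in V^\perp+\mathbb R\nu$. As $n\notin V^\perp$, it follows that
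$$\nabla f(b)-\nabla f(c)\in V^\perp+\mathbb Rn_0\qquad\text{for every }c\in U\cap\operatorname{ri}A .$$
Because $\dim V\ge2$, there is a nonzero $w\in V\cap n_0^\perp$. Then $\langle\nabla f(c+sw),w\rangle$ is constant for small $s$, contrary to strict monotonicity. So $V=E$.

*Step 2: every $a\in\Gamma$ is smooth.* Take smooth points $c_k\to a$ with $c_k\ne a$. Passing to a subsequence, assume
$$(c_k-a)/\|c_k-a\|\to w,\qquad m(c_k)\to m\in N_A(a).$$
From $\langle m(c_k),c_k-a\rangle\ge0\ge\langle m,c_k-a\rangle$ we get $\langle m,w\rangle=0$. Since $\langle H_aw,w\rangle>0$, the vectors $H_aw$ and $m$ are independent.

Let $n'\in N_A(a)$. Strict monotonicity gives $\langle m,(a\oplus m)-a\rangle>0$. Hence $n:=m+\delta n'$ satisfies $\langle m,(a\oplus n)-a\rangle>0$ for some small $\delta>0$. For large $k$, Proposition 3.2(ii) shows that
$$\frac{\nabla f(c_k)-\nabla f(a)}{\|c_k-a\|},\qquad m(c_k),\qquad n$$
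are dependent. So are their limits $H_aw$, $m$, $n$. Therefore
$$N_A(a)\subseteq\operatorname{span}\{H_aw,m\}. \tag{7}$$

In particular, since $J\ge3$, some unit vector is orthogonal to $N_A(a)$. By Proposition 2.4, we may repeat the argument with this vector as $w$. Intersecting (7) with $w^\perp$ then gives $N_A(a)\subseteq\mathbb Rm$. As $\operatorname{int}A\ne\emptyset$, the cone $N_A(a)$ is a ray.

*Step 3: $A$ is round.* By Step 2, $\Gamma$ is a $C^1$ hypersurface. For $a\in\Gamma$, consider the line
$$\ell_a:=\nabla f(a)+\mathbb R\,m(a).$$
Fix $\bar a\in\Gamma$. By continuity, $\langle m(c),(a\oplus m(a))-c\rangle>0$ for all $a,c$ in some neighbourhood $W$ of $\bar a$ in $\Gamma$. By Proposition 3.2(ii), the lines $\ell_a$ with $a\in W$ are pairwise coplanar.

They do not all lie in one plane, however small $W$ is. Indeed, a unit vector $w$ orthogonal to such a plane would be orthogonal to $m(\bar a)$ and to $\nabla f(c)-\nabla f(\bar a)$ for all $c\in W$. Proposition 2.4 would then give $\langle H_{\bar a}w,w\rangle=0$.

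By Fact 2.5, these lines have a unique common point, possibly at infinity. By uniqueness, this point is locally constant in $\bar a$, hence constant on each component $\Sigma$.

If the point is at infinity, then $m$ is constant on $\Sigma$, and we take $\alpha=0$ and $u=-m$. Otherwise call the point $u$ and take $\alpha=1$. Then $\nabla f(a)-u=\lambda(a)m(a)$ on $\Sigma$ for some scalars $\lambda(a)$, so $\varphi=f-\langle u,\cdot\rangle$ is constant on $\Sigma$. For distinct $a,c\in\Sigma$, strict convexity gives
$$0=\varphi(c)-\varphi(a)>\lambda(a)\langle m(a),c-a\rangle .$$
Since $\langle m(a),c-a\rangle\le0$, we obtain $\lambda(a)>0$, as required.

*Step 4: the normals are straight.* Let $b\in U\setminus A$, $a:=P_Ab$ and $y\in U\cap\operatorname{int}A$. By Proposition 3.2(i), inequality (4) applies to $a+s(y-a)$ for $0<s\le1$. Dividing by $s$ and letting $s\downarrow0$ gives $\langle H_a(b-a),y-a\rangle\le0$. The points $y$ are dense in $A\cap U$, so $H_a(b-a)\in N_A(a)$. This is (3). ∎

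*Remark 3.4* The hypothesis $J\ge3$ is needed. For $J=2$ and $\operatorname{int}A\ne\emptyset$, statement (i) is equivalent to (4) alone.

Necessity is Proposition 3.2(i). For sufficiency, only lines $B$ matter. Let $b\in(B\cap U)\setminus A$, and let $c=P_{A\cap B}b$ be the endpoint of $A\cap B$ facing $b$. By (4) and continuity, $\langle\nabla f(c)-\nabla f(P_Ab),c-b\rangle\ge0$. So $P_BP_Ab$ stays on the closed ray from $c$ through $b$. That ray meets $A$ only at $c$, which must therefore be the limit.

For $f=\frac12\|\cdot\|^2$, inequality (4) always holds. Thus every nonempty closed convex subset of the Euclidean plane satisfies (i).

*Remark 3.5* The closest earlier results give sufficient conditions or treat particular sets.

- Case (b) is due to Bauschke and Lewis [4, Theorem 4.3]; see also [1, Theorem 8.4].
- For orthogonal projections, Ouyang [10] compares compositions of projections onto halfspaces and hyperplanes with the projection onto their intersection. Bauschke, Bui and Wang [2] treat a cone and a ball centred at its vertex. Bauschke, Burachik, Herman and Kaya [3] compare the two algorithms for a line and a square. The exactness of a Euclidean ball or halfspace against an affine subspace can also be seen by symmetry.
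- Yu [13] studies when the proximal map of a sum is a single composition of two proximal maps.
- Straight normals are an instance of the notion of a sunny retraction [11]. Step 3 is a counterpart of the classical theorem that totally umbilical surfaces are pieces of spheres or planes.

To my knowledge, Proposition 3.1 is new for general $f$, and the necessity of (iii) is new even for orthogonal projections.

## 4. APPLICATIONS

The first three examples assume $J\ge3$ and list the sets that case (c) adds to cases (a) and (b). The functions are taken from [4, Examples 2.11].

*Example 4.1* Let $f=\frac12\|\cdot\|^2$. Normals are always straight. By Remark 2.7, the boundary of a round set $A\ne E$ is a sphere, a hyperplane, or two parallel hyperplanes. The additional sets are thus the *balls, halfspaces and slabs*. In particular, a compact convex set with nonempty interior is exact against all hyperplanes meeting it if and only if it is a ball.

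*Example 4.2* Let $f(x)=\sum_j(x_j\ln x_j-x_j)$, and write $x(S):=\sum_{j\in S}x_j$. The additional sets are those of the form
$$A\cap U=\{x\in U: x(S)\le\beta,\ x(T)\ge\gamma\},\qquad\emptyset\ne S\subseteq T,\quad 0\le\gamma\le\beta\le+\infty. \tag{8}$$

To see this, note that $a\oplus tn=(a_je^{tn_j})_j$. Condition (3) requires $(e^{tn_j}-1)/n_j$ to take the same value for all $j$ with $n_j\ne0$. For $t>0$ this quotient is strictly increasing in $n_j$. So (3) holds exactly when the nonzero entries of $n$ coincide.

The unit normal therefore takes finitely many values and is constant on each component of $\Gamma$. Hence each component is the trace on $U$ of a hyperplane $x(S)=\text{const}$. By Remark 2.7(iv), $A\cap U$ is described by bounds on partial sums, no two of which are violated at the same point of $U$. Any two upper bounds are both violated by large $x$, and any two lower bounds by small $x$. So there is at most one of each kind. For finite positive $\beta,\gamma$, the inequalities $x(S)>\beta$ and $x(T)<\gamma$ are incompatible in $U$ exactly when $S\subseteq T$ and $\gamma\le\beta$. Conversely, every nonempty set (8) satisfies (b) or (c).

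*Example 4.3* Let $f(x)=\sum_j\psi(x_j)$, where $\psi(s)=-\sqrt{1-s^2}$ (Hellinger) or $\psi(s)=s\ln s+(1-s)\ln(1-s)$ (Fermi/Dirac). The additional sets are given, within $U$, by bounds $\gamma\le x_j\le\beta$ on a single coordinate.

In both cases $\sigma:=(\psi^*)''$ is positive, even and analytic, with a unique maximum at $0$ and $\sigma''(0)<0$. Let $A$ satisfy (c), and suppose the normal $n$ at $a\in\Gamma$ has nonzero entries $n_i,n_j$ with $i\ne j$. Put $p:=\nabla f(a)$. Straightness makes $\sigma(p_i+tn_i)$ and $\sigma(p_j+tn_j)$ proportional for $t\ge0$, and hence for all real $t$. Comparing their maximizers and their second derivatives there gives
$$n_i=\pm n_j,\qquad p_i=\pm p_j,$$
with the same sign in both equations. By continuity, this holds with a fixed sign near $a$ on $\Gamma$. There $\Gamma$ lies in a hyperplane $x_i\mp x_j=\text{const}$, whose normal satisfies $n_i=\mp n_j$. This is a contradiction.

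So all normals are coordinate directions, and Remark 2.7(iv) leaves only one coordinate. The converse follows from separability.

*Example 4.4* When $f$ may be chosen, case (c) contains many more shapes. Let $A$ be a convex body with $0\in\operatorname{int}A$, and let $g$ be half the square of its gauge. Suppose $g$ is $C^2$ with positive definite Hessian away from $0$. Put $q:=\delta(1+\|\cdot\|^2)$ and
$$f:=\tfrac12\big(g+q+\rho(g-q)\big),$$
where $\rho$ is smooth and convex with $\rho(s)=|s|$ for $|s|\ge\delta/2$. For small $\delta>0$, we have $f=q$ near $0$ and $f=g$ outside $\frac12A$. Since $|\rho'|\le1$ and $\rho''\ge0$, the Hessian of $f$ is positive definite, and $f$ meets the standing assumptions. The set $A$ is round with $\alpha=1$ and $u=0$, and $a\oplus t\nabla f(a)=(1+t)a$ on $\operatorname{bd}A$. So $P_A$ is radial rescaling, and $(A,B)$ is exact for every admissible $B$.

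Case (c) relies on projecting onto the whole affine constraint first. Without this, [4, Theorem 4.3] cannot accommodate even one further set of dimension at least two.

**THEOREM 4.5** *Let $J\ge3$, and let $A$ be a closed convex set meeting $U$ with $\dim A\ge2$. Call an ordered list of sets* correct *if uncorrected cyclic Bregman projections in that order converge, from every $x_0\in U$, to the projection of $x_0$ onto the intersection. The following are equivalent.*

*(i) $A\cap U=(\operatorname{aff}A)\cap U$.*

*(ii) The list $A,B$ is correct for every admissible hyperplane $B$.*

*(iii) The list $B_1,B_2,A$ is correct for all hyperplanes $B_1,B_2$ with $A\cap B_1\cap B_2\cap U\ne\emptyset$.*

*Proof* By [4, Theorem 4.3], (i) implies (ii) and (iii). Each of (ii) and (iii) implies statement (ii) of Theorem 3.3: start in $B$, or take $B_1=B_2$. So it suffices to refute both when $\operatorname{int}A\ne\emptyset$ and there is a point $y\in U\setminus A$.

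Put $a:=P_Ay$ and $n:=\nabla f(y)-\nabla f(a)\ne0$. Since $\nabla f$ is an open map, we can choose $c\in U\cap\operatorname{int}A$ such that $d:=\nabla f(y)-\nabla f(c)$ and $n$ are independent. Note that $\nabla f(a)-\nabla f(c)=d-n$.

For $B:=c+d^\perp$, we get $P_{A\cap B}y=c\ne P_{A\cap B}a$. The runs of the list $A,B$ from $y$ and from $a$ coincide from the first step on. So (ii) fails.

Since $\langle d,y-c\rangle>0$ and $J\ge3$, there is $\nu\perp y-c$ outside $\operatorname{span}\{d,n\}$. Define
$$B_2:=c+\nu^\perp,\quad G:=c+\{\nu,d\}^\perp,\quad x_0:=y\oplus\nu,\quad B_1:=\operatorname{aff}(G\cup\{x_0\}).$$
Then $P_{B_2}x_0=y\ne x_0$, so $B_1$ is a hyperplane with $B_1\cap B_2=G$. The first cycle carries $x_0$ to $a$. However, $N_{A\cap G}(c)=\operatorname{span}\{\nu,d\}$, and so $P_{A\cap G}x_0=c\ne P_{A\cap G}a$. Hence (iii) fails. ∎

It remains to ask how wrong (1) can be. Let $x_0\in B\cap U$, let $c:=P_{A\cap B}x_0$, and let $z$ be the limit of (1). Fact 2.2 gives
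$$\langle\nabla f(x_0)-\nabla f(c),z-c\rangle\le0\qquad\text{and}\qquad D(c,z)\le D(c,x_0). \tag{9}$$
The second bound is sharp, for every $f$, in every direction that the first permits. The idea of steering alternating projections with a nearly flat cone is borrowed from Hundal [9].

**THEOREM 4.6** *Let $J\ge3$. Suppose $x_0,c,z\in U$ satisfy (9) with $D(c,z)=D(c,x_0)>0$, and let $\delta>0$. Then there are a two-dimensional affine subspace $B\ni x_0$ and a three-dimensional closed convex cone $A$ with vertex $c$ such that $P_{A\cap B}x_0=c$, while the limit of (1) lies within $\delta$ of $z$.*

*Proof* Put $R:=D(c,x_0)$. If $x_0,c,z$ are collinear, then $c$ lies between the other two points, and the first inequality in (9) is strict. The gradient of $D(c,\cdot)$ at $z$ is $H_z(z-c)$, so the level set through $z$ is a $C^1$ hypersurface transversal to the line. Moving $z$ slightly within it, we may assume that the three points are not collinear.

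Choose a three-dimensional affine subspace containing them, with affine coordinates $(\xi,\eta,h)$ in which
$$c=0,\qquad z=(1,0,0),\qquad x_0=(1,1,0).$$
All iterates will lie in this subspace. From now on, norms and derivatives refer to these coordinates and to the restriction of $f$. For $M\ge2$ and $\varepsilon>0$, let
$$B:=\{h=0\},\qquad A:=\operatorname{cl}\{\xi>0,\ h\ge\varepsilon|\eta|^M\xi^{1-M}\}.$$
Then $A$ is a convex cone and $A\cap B=\mathbb R_+z$. By (9), $P_{A\cap B}x_0=0$.

All iterates lie in the compact set where $D(0,\cdot)\le R$. Write $\theta(x):=\eta/\xi$ and
$$\Omega:=\{b\in B\cap U:\ 0<\eta\le\xi,\ R/2\le D(0,b)\le R\}.$$
The symbol $\asymp$ denotes equality up to positive constant factors. The constants in $\asymp$ and $O(\cdot)$ below do not depend on $M$, $\varepsilon$ or $b\in\Omega$, provided that $M$ is large and $\varepsilon$ is sufficiently small in terms of $M$. On $\Omega$ we have $\xi\asymp1$.

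Let $b\in\Omega$, $\theta:=\theta(b)$, $a:=P_Ab$ and $b':=P_Ba$. The point $b+(0,0,\varepsilon\xi(b)\theta^M)$ lies in $A$, so Fact 2.2(iv) gives $\|a-b\|=O(\varepsilon\theta^M)$. Hence
$$\xi(a)\asymp1,\qquad\theta(a)=\theta\cdot(1+O(\varepsilon)),\qquad\theta(a)^M\asymp\theta^M .$$
Since $b\notin A$, the point $a$ lies on the smooth surface $h=\varepsilon\eta^M\xi^{1-M}$. Thus, for some $t>0$,
$$\nabla f(b)-\nabla f(a)=t\big(\varepsilon M\theta(a)^{M-1}v,\,-1\big),\qquad v:=\big(-(1-\tfrac1M)\theta(a),\,1\big). \tag{10}$$
It follows that $t\asymp\|a-b\|$. As $\|a-b\|\ge h(a)\asymp\varepsilon\theta^M$, we obtain $t\asymp\varepsilon\theta^M$.

Both $A$ and $B$ are cones with vertex $0$, so Fact 2.2(ii) holds with equality for $s=0$. Therefore
$$D(0,b)-D(0,b')=D(a,b)+D(b',a)\le D(a,b)+D(b,a)=O(t^2). \tag{11}$$

Let $\bar H$ be the average over $[b',b]$ of the Hessian of $f|_B$. The first two coordinates of $\nabla f(a)$ and $\nabla f(b')$ agree, so (10) gives
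$$\bar H(b-b')=\tau v,\qquad \tau:=t\varepsilon M\theta(a)^{M-1}\asymp Mt^2/\theta .$$
In particular, $\tau=O(M\varepsilon^2\theta)$ and $\xi(b')\asymp1$. Since $v=(-\theta,1)+O(1/M+\varepsilon)$,
$$\theta-\theta(b')=\frac{\langle(-\theta,1),b-b'\rangle}{\xi(b')}=\frac{\tau\langle(-\theta,1),\bar H^{-1}v\rangle}{\xi(b')}\asymp\tau .$$
Together with (11) and $\theta\le1$, this yields a constant $\kappa$, independent of $M$ and $\varepsilon$, such that
$$0<\theta(b')<\theta(b),\qquad D(0,b)-D(0,b')\le\frac\kappa M\big(\theta(b)-\theta(b')\big). \tag{12}$$

Take $M>2\kappa/R$. We have $b_0=x_0\in\Omega$ and $\theta(b_0)=1$. Summing (12) shows by induction that $b_k\in\Omega$ and $D(0,b_k)\ge R-\kappa/M$ for all $k$. The limit is thus a point $sz$, $s\ge0$, with
$$R-\kappa/M\le D(0,sz)\le R .$$
The function $s\mapsto D(0,sz)$ has derivative $s\langle H_{sz}z,z\rangle$, so it is strictly increasing. It equals $R$ at $s=1$. Hence the limit tends to $z$ as $M\to\infty$. ∎

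*Remark 4.7* Let $J\ge3$. For $f=\frac12\|\cdot\|^2$, (9) gives $\|z-x_0\|\le2\|c-x_0\|$. Theorem 4.6 with $z=2c-x_0$ shows that the factor $2$ is best possible.

For the Boltzmann/Shannon entropy, no constant factor suffices. Given $r>1$, take
$$c=(1,\dots,1),\qquad x_0=(e^{-r},1,\dots,1),\qquad z=(s,1,\dots,1),$$
where $s>r$ solves $s-\ln s=r+e^{-r}$. These points satisfy the hypotheses of Theorem 4.6. Moreover, $D(c,x_0)<r$, whereas $D(z,x_0)>r(r-1)$. Omitting the correction can therefore multiply the objective value $D(\cdot,x_0)$ by an arbitrarily large factor, already for a cone and a plane in $\mathbb R^3$.
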